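# The Cost of Autoregressive Ranking: A Tight Trade-off Between Dimension and Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive ranker (ARR) orders documents by the probability of generating their identifiers (docIDs). Rozonoyer et al. (2026) proved that an ARR of constant hidden dimension can express every ranking of $k$ documents if its token embeddings satisfy a rank condition, whereas a dual encoder needs dimension linear in $k$. Their theorem does not count the forward passes needed to recover the ranking.

We determine this cost up to an absolute constant, for every dimension $n$, list length $K$ and corpus size $k$, over all docID schemes and a class of decoders that includes beam search and best-first search. One pass suffices exactly when $n\ge\min\{2K,k-1\}$. For every smaller $n\ge2$, the optimal number of passes is

$$\Theta\left(\min\left\{\frac kn,\;K+\frac{K\lambda}{\ln(n\lambda)}\right\}\right),\qquad \lambda=\ln\frac{ek}{K}.$$

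For docIDs of length $L\ge2$ and $n\le1.99K$, the optimal beam width is $\Theta\big(K+\frac Kn(k/K)^{1/(L-1)}\big)$. The rank condition is not necessary for general docID sets, and in fixed dimension $n\ge 2$ it costs an unbounded factor in passes.

## 1 Introduction

A search system must be able to express the right ranking, and it must find that ranking with few model calls. A **dual encoder (DE)** makes one call per query, but its embedding dimension limits the rankings it can produce. A **cross encoder (CE)** has no such limit, but makes one call per document. An **autoregressive ranker (ARR)** generates docIDs token by token (Tay et al., 2022), and makes one call for each prefix that its decoder explores.

Rozonoyer et al. (2026) compared the expressive power of DEs and ARRs. They showed that a DE needs dimension at least $\ln k!/(2\ln k)$ to realize all orderings of $k$ documents. An ARR needs only constant dimension, provided that its token embedding matrix $E$ over the docID vocabulary $\mathcal V$ satisfies the **rank condition**

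$$\operatorname{rank}[E\;\mathbf 1]=|\mathcal V|.\tag{1}$$

In this comparison the DE uses one query vector, while the ARR may use one for every prefix. Moreover, applications usually ask for the best $K\ll k$ documents, and their vocabularies are often too large for (1). We strengthen the comparison in three ways.

- **We find the optimal trade-off between dimension and forward passes.** Theorem 3.8 gives matching bounds for all $n$, $K$ and $k$. For $K=k$, dimension times passes must be of order $k$, and the separation of Rozonoyer et al. corresponds to the two ends of this curve. For $K\ll k$, the cost jumps at $n=2K$.
- **We replace the rank condition.** For docIDs of equal length, the required dimension is governed by the branching at the last token (Corollary 3.7). Imposing (1) in fixed dimension $n\ge2$ loses a factor of order $\ln\ln(k/K)$ in passes (Corollary 3.9).
- **We bound shortlists and beams.** A DE of dimension at most $1.99K$ must hand a constant fraction of the corpus to its reranker (Corollary 3.5). With docIDs of $L$ tokens, the required beam width grows as $k^{1/(L-1)}$ (Theorem 3.10).

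| Architecture | Model calls per query |
|---|---|
| DE | cannot solve the task |
| CE | $k$ |
| DE followed by CE | $\Theta(k)$ |
| Best ARR satisfying (1) | $\Theta(\min\{k/n,\;K+K\lambda/\ln n\})$ |
| Best ARR | $\Theta(\min\{k/n,\;K+K\lambda/\ln(n\lambda)\})$ |

*Table 1. Worst-case cost of returning arbitrary top-$K$ lists, for $2\le n\le K$ and $k>n+1$. DEs use inner products, and $\lambda=\ln(ek/K)$.*

## 2 Related Work

**Capacity of Embedding Models.** That Euclidean embeddings need dimension $k-1$ for all rankings is known from social choice (Bogomolnaia and Laslier, 2007). Wang et al. (2026) show that retrieving all sets of at most $K$ documents by inner products needs dimension exactly $\min\{2K,k-1\}$. They use Radon's theorem and the classical squared-polynomial construction on the moment curve. We reuse both, and the one-pass case of Theorem 3.8 is their result for ordered lists. Weller et al. (2025) and Bangachev et al. (2026) study retrieval with a margin. The softmax bottleneck (Yang et al., 2018; Grivas et al., 2022) is the corresponding limit at one token position. *These results concern a single query vector. We determine how many are needed when one is not enough.*

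**Search over Prefix Trees.** Zhuo et al. (2020) study which node scores make beam search optimal. Wu et al. (2025) show that marginal probabilities can give it poor recall. Liu et al. (2026) optimize decoding tries under a probabilistic model of survival in the beam. *Our lower bounds come from the hidden dimension, and hold for every trie and every choice of hidden vectors.*

**Containment Problems.** Neumann-Lara and Urrutia (1988) showed that every finite planar set has two points such that every disk containing them contains a constant fraction of the set. Bárány et al. (1989) extended this to $\lfloor(d+3)/2\rfloor$ points and balls in $\mathbb R^d$. Smorodinsky et al. (2008) obtained a fraction of order $d^{-3}$, the best we know of. Our proof bounds the number of shallow tuples, as Edelsbrunner et al. (1989) did in the plane. It uses the sampling method of Clarkson and Shor (1989), and counts vertices by level and index following Mulmuley (1993) and Clarkson (1993). *Proposition 3.4 raises the fraction to order $d^{-2}$, and to a constant when the subset is larger by any fixed factor.*

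## 3 The Cost of Ranking

Throughout, the corpus has $k$ documents, $1\le K\le k$ and $n\ge1$. We write

$$s=\lfloor n/2\rfloor,\qquad \lambda=\ln(ek/K)\ge1,\qquad \delta=1-\frac n{2K}.$$

**Definition 3.1 (Top-$K$ Task).** Each query has a target list of $K$ distinct documents, and every ordered list of $K$ distinct documents is the target of some query.

The case $K=k$ is the complete ranking task of Rozonoyer et al. We use their infinite-capacity model.

**Definition 3.2 (ARR).** An ARR of dimension $n$ assigns to the documents distinct nonempty strings over a finite vocabulary $\mathcal V$, none a prefix of another. The documents are the leaves of the resulting trie. Each token $v$ has an embedding $E_v\in\mathbb R^n$. For each query $q$ and internal node $u$, the hidden vector $\varphi(q,u)\in\mathbb R^n$ is arbitrary. The root has probability $1$, and

$$P(uv\mid q)=P(u\mid q)\,\frac{\exp\langle E_v,\varphi(q,u)\rangle}{\sum_{v'\in\mathcal V}\exp\langle E_{v'},\varphi(q,u)\rangle}.$$

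**Definition 3.3 (Monotone Decoder).** To **expand** an internal node is to compute its hidden vector. This costs one **forward pass** and reveals the node's children with their probabilities. A decoder first expands the root, and afterwards only revealed nodes. When it stops, it outputs the $K$ most probable revealed documents in order. It is **monotone** if, whenever it expands a node, it also expands all more probable internal siblings of that node before stopping.

Ties are adversarial. That is, "more probable" refers to a strict order refining the probabilities, and the output must be correct for every such order.

Beam search is monotone. So is **best-first search**, which repeatedly takes the most probable revealed node not yet taken, expands it if it is internal, and stops after taking $K$ leaves. Some restriction on decoders is needed, since otherwise the target list could be read off the digits of one real number.

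Let $T^*(n,K,k)$ be the least worst-case number of passes with which an ARR of dimension $n$ and a monotone decoder solve the top-$K$ task. Proofs not given in this section are in Appendix A.

### 3.1 Ranking via Dual Encoders and a Reranker

The items whose linear score reaches a threshold are those in a halfspace. The following result says that slightly more than $n/2$ items can force many others into that halfspace.

**Proposition 3.4 (Anchors).** *Let $r>s$ be an integer, and put $\gamma_r=(1-s/r)^2/150$. For any $x_1,\dots,x_b\in\mathbb R^n$, not necessarily distinct, there is a nonempty set $A$ of at most $r$ indices such that every closed halfspace containing $\{x_i:i\in A\}$ contains $x_i$ for at least $\gamma_rb$ indices $i$.*

We call the members of $A$ **anchors**. The map $x\mapsto(x,\|x\|^2)$ turns balls in $\mathbb R^d$ into halfspaces in $\mathbb R^{d+1}$. Taking $r=\lfloor(d+3)/2\rfloor$ therefore gives the fraction $1/(150r^2)$ in the ball containment problem.

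**Corollary 3.5 (DE Insufficiency for Shortlisting).** *Consider an inner-product DE of dimension $n<2K$. If its $B$ best documents contain the target list for every query, then $B\ge\delta^2k/150$. For a Euclidean DE the same holds with $n$ replaced by $n+1$ throughout.*

*Proof.* Apply Proposition 3.4 with $r=K$ to the document embeddings, and take a list containing the anchors. At least $\gamma_Kk\ge\delta^2k/150$ documents score at least as high as the lowest anchor. If ties go against the anchors, all these documents are shortlisted. In the Euclidean case, first apply $x\mapsto(x,\|x\|^2)$. ∎

**For $n\le1.99K$, a two-stage pipeline with a perfect reranker saves only a constant factor over scoring the whole corpus.**

### 3.2 Ranking via Autoregressive Rankers

We begin with a construction that allows arbitrarily large vocabularies. Given a target list, call an internal node **relevant** if it is an ancestor of a listed document. Call it **crowded** if it has more than $s$ relevant children.

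**Proposition 3.6 (Ranking without the Rank Condition).** *Let $\mathcal V=\{1,\dots,m\}$ with $m\ge2$, and let $E_v=(v,v^2,\dots,v^n)$. Suppose that all docIDs have length $L$, that each node of depth $L-1$ has at most $n$ children, and that no node has both $1$ and $m$ among its child tokens. Then for every target list there are hidden vectors and $\eta>0$ such that:*

1. *The documents of probability at least $\eta$ are exactly the listed ones, and their probabilities strictly decrease along the list.*
2. *Every internal node of probability at least $\eta$ is relevant or is a child of a crowded node.*

**Corollary 3.7 (Dimension for Given DocIDs).** *Let the docIDs have equal length, and let $a$ be the largest number of them that agree on all but the last token. Complete ranking requires $n\ge a-1$. It is possible for every $n\ge a$, provided that some two tokens never occur as siblings.*

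The proviso holds if there is a spare token or a dedicated end marker. With an end marker $a=1$, so dimension one suffices for any vocabulary size, even though $\operatorname{rank}[E\;\mathbf 1]\le2$. Thus the necessity of (1), which holds when every string in $\mathcal V^L$ is a docID, does not extend to general docID sets.

We can now state the main result.

**Theorem 3.8 (Dimension versus Forward Passes).** *We have $T^*(n,K,k)=1$ if and only if $n\ge\min\{2K,k-1\}$. For all smaller $n$,*

$$\frac{F}{31}\le T^*(n,K,k)\le8F,\qquad
F=\begin{cases}K\lambda,&n=1,\\[4pt]
\min\left\{\dfrac kn,\;K+\dfrac{K\lambda}{\ln(n\lambda)}\right\},&n\ge2.\end{cases}$$

*The upper bound is attained by best-first search on docIDs of equal length.*

For fixed $K\ge2$ and fixed $n$, the cost as $k\to\infty$ is therefore $\Theta(\ln k)$ for $n=1$, $\Theta(\ln k/\ln\ln k)$ for $2\le n<2K$, and one pass for $n\ge2K$.

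**Corollary 3.9 (Cost of the Rank Condition).** *Let $n<\min\{2K,k-1\}$. Among ARRs satisfying (1), the optimal number of passes is*

$$\Theta\left(\min\left\{\frac kn,\;K+\frac{K\lambda}{\ln(n+1)}\right\}\right).$$

**For fixed $n\ge2$ and sufficiently large $k/K$, every optimal ARR violates the rank condition.** A large vocabulary shortens every path in the trie, and its cost is paid only at the few crowded nodes.

***Remark.*** *Some implementations renormalize the softmax over the valid children of each node. Our lower bounds use only the order of siblings, so they still apply. The construction for Corollary 3.9 also applies, and it matches these bounds whenever $\lambda\le n^{O(1)}$. Proposition 3.6 relies on normalization over all of $\mathcal V$, as in Rozonoyer et al.*

### 3.3 Ranking via Beam Search

Suppose that all docIDs have length $L$. Beam search of width $B\ge K$ starts at the root and keeps, at each depth, the $B$ most probable children of the previous beam. Let $B^*$ be the least width with which some such ARR of dimension $n$ solves the top-$K$ task.

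**Theorem 3.10 (Dimension versus Beam Width).** *Let $L\ge2$, $n<2K$ and $\rho=(k/K)^{1/(L-1)}$. Then*

$$\max\left\{K,\;\frac{\delta^2}{1200}\cdot\frac{K\rho}{n}\right\}\le B^*\le K+\frac{4K\rho}{n}.$$

The bounds match up to an absolute constant for $n\le1.99K$. In that range, a beam of width $O(K)$ can serve $K\cdot\Theta(n)^{L-1}$ documents and no more, however large the vocabulary.

## 4 Conclusion

We determined, up to an absolute constant, how many forward passes an ARR of any dimension needs to return arbitrary top-$K$ lists. Once the dimension is a constant factor below $2K$, a DE with a reranker needs a number of calls linear in the corpus size, while an ARR needs $O(K\ln(ek/K))$.

Like those of Rozonoyer et al., our upper bounds use unrestricted hidden vectors and do not address training. The lower bounds also apply to networks of finite capacity. For beam width, a gap of order $\delta^{-2}$ remains as $n$ approaches $2K$.

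## References

- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- I. Bárány, J. Schmerl, S. Sidney, J. Urrutia. A combinatorial result about points and balls in Euclidean space. *Discrete Comput. Geom.* 4, 1989.
- A. Bogomolnaia, J.-F. Laslier. Euclidean preferences. *J. Math. Econ.* 43, 2007.
- K. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete Comput. Geom.* 10, 1993.
- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
- H. Edelsbrunner, N. Hasan, R. Seidel, X. Shen. Circles through two points that always enclose many points. *Geom. Dedicata* 32, 1989.
- A. Grivas, N. Bogoychev, A. Lopez. Low-rank softmax can have unargmaxable classes in theory but rarely in practice. *ACL*, 2022.
- J. Liu et al. Beyond fixed depths and widths: Optimizing textual decoding tries in LLM-based generative recommendation. arXiv:2607.16633, 2026.
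- P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.
- K. Mulmuley. Dehn–Sommerville relations, upper bound theorem, and levels in arrangements. *SoCG*, 1993.
- V. Neumann-Lara, J. Urrutia. A combinatorial result on points and circles on the plane. *Discrete Math.* 69, 1988.
- B. Rozonoyer et al. Autoregressive ranking: Bridging the gap between dual and cross encoders. arXiv:2601.05588, 2026.
- S. Smorodinsky, M. Sulovský, U. Wagner. On center regions and balls containing many points. *COCOON*, 2008.
- Y. Tay et al. Transformer memory as a differentiable search index. *NeurIPS*, 2022.
- Z. Wang et al. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.
- O. Weller et al. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
- S. Wu et al. Constrained auto-regressive decoding constrains generative retrieval. *SIGIR*, 2025.
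- Z. Yang et al. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018.
- J. Zhuo et al. Learning optimal tree models under beam search. *ICML*, 2020.
- G. Ziegler. *Lectures on Polytopes*. Springer, 1995.

## A Proofs

### A.1 Proof of Proposition 3.4

We use the Dehn–Sommerville relations and the Upper Bound Theorem in the following form (McMullen, 1970; Ziegler, 1995, Chapter 8). Take a simple $n$-polytope with $f$ facets and a linear function with distinct values on its vertices. Let $h_i$ count the vertices with exactly $i$ descending edges. Then

$$h_i=h_{n-i},\qquad h_i\le\binom{f-n-1+i}{i}.\tag{2}$$

Put $t=r-s\in[1,r]$ and $M=\lceil100r^2/t\rceil$. Given $M$ points of $\mathbb R^n$, call $S\subseteq[M]$ **separable** if some affine function is positive at the points indexed by $S$ and negative at the others.

**Lemma A.1.** *Any sequence of $M$ points in $\mathbb R^n$ has at most $2^{-t}\binom Mr$ separable sets of size $r$.*

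*Proof.* **Dualization.** Perturb and rescale each separating function so that its coefficient on the last coordinate is $\pm1$. Fix this sign, at the cost of a factor $2$. The other coefficients, including the constant term, form a vector $y\in\mathbb R^n$. The value at the $a$-th point is an affine function $g_a(y)$. Each set $S$ being counted has a witness $y$ with $g_a(y)>0$ for $a\in S$ and $g_a(y)<0$ for $a\in[M]\setminus S$.

Choose a simplex $\Delta=\{y:g_{M+1}(y)\le0,\dots,g_{M+n+1}(y)\le0\}$ whose interior contains a witness for each set. Perturb $g_1,\dots,g_M$, preserving their signs at the witnesses, so that any $n$ of the hyperplanes $g_a=0$ meet in exactly one point and no $n+1$ meet. Call these intersection points vertices. Choose a linear function $\omega$ that has distinct values at the vertices and is nonconstant on each line of the arrangement.

At a vertex $z\in\Delta$, the $n$ vanishing functions form affine coordinates, so

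$$\omega-\omega(z)=\sum_{a:\,g_a(z)=0}c_ag_a,\qquad c_a\ne0.$$

The **index** of $z$ is the number of positive $c_a$. Its **level** is the number of $a$ with $g_a(z)>0$.

**From sets to vertices.** For a set $S$ being counted, minimize $\omega$ over the nonempty polytope

$$\{y\in\Delta:\ g_a(y)\ge0\text{ for }a\in S,\ \ g_a(y)\le0\text{ for }a\notin S\}.$$

At the minimizing vertex $z$, optimality gives $c_a>0$ exactly when $a\in S$. Hence

$$S=\{a:g_a(z)>0\}\cup\{a:g_a(z)=0,\ c_a>0\}.$$

So $z$ determines $S$, and its index and level sum to $r$. It suffices to bound $\sum_iN_i$, where $N_i$ counts the vertices in $\Delta$ of index $i$ and level $r-i$, for $0\le i\le\min\{n,r\}$.

**Sampling.** Fix $i$, and put $i'=\min\{i,n-i\}$ and $\ell=r-i'$. Then $t\le\ell\le r$ and $r-i\le\ell$. Include each element of $[M]$ in a set $R$ independently with probability $p=n/(n+\ell)$. The set

$$Q_R=\{y\in\Delta:g_a(y)\le0\text{ for }a\in R\}$$

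is empty or is a simple $n$-polytope with at most $M+n+1$ facets.

A vertex $z$ counted by $N_i$ is a vertex of $Q_R$ if $R$ contains every $a\in[M]$ with $g_a(z)=0$ and none with $g_a(z)>0$. It then has exactly $i$ descending edges. Since $n<2r$, this event has probability at least

$$p^n(1-p)^{\ell}\ge e^{-\ell}\left(\frac{\ell}{n+\ell}\right)^\ell\ge\left(\frac t{3er}\right)^\ell.$$

By (2), $h_i(Q_R)\le\binom{M+i'}{i'}$. Taking expectations gives $N_i\le\binom{M+r-\ell}{r-\ell}(3er/t)^\ell$.

**Summation.** Each $\ell$ arises from at most two values of $i$. Restoring the factor $2$, the number of separable $r$-sets is at most

$$4\sum_{\ell=t}^r\binom{M+r-\ell}{r-\ell}\left(\frac{3er}t\right)^\ell
\le4\binom{M+r}r\sum_{\ell\ge t}\left(\frac{3er^2}{tM}\right)^\ell
\le\frac{48}{11}\,12^{-t}\binom{M+r}r,$$

where we used $3e/100<1/12$. Since $M-r\ge99r^2/t$,

$$\binom{M+r}r\le e^{r^2/(M-r)}\binom Mr\le e^{t/99}\binom Mr.$$

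Finally, $\frac{48}{11}(e^{1/99}/12)^t\le(\frac4{11}e^{1/99})^t<2^{-t}$. ∎

Suppose that Proposition 3.4 fails. Then every nonempty set of at most $r$ of the points lies in a closed halfspace containing fewer than $\gamma_rb$ of them.

Draw $M$ indices independently and uniformly from $[b]$. Fix $r$ of the $M$ positions, condition on their values, and choose such a halfspace for them. With probability at least $(1-\gamma_r)^{M-r}$, all other draws avoid it, and the $r$ positions then form a separable set.

We have $\gamma_r=t^2/(150r^2)\le1/150$, so $-\ln(1-\gamma_r)\le t^2/(149r^2)$. Also $M-r\le100r^2/t$. Therefore

$$(1-\gamma_r)^{M-r}\ge e^{-100t/149}>2^{-t}.$$

The expected number of separable $r$-sets thus exceeds $2^{-t}\binom Mr$, contradicting Lemma A.1. ∎

### A.2 Proof of Proposition 3.6

The softmax ignores constant shifts, so any polynomial in $v$ of degree at most $n$ can serve as the logits at a node. For each internal node $u$, choose $v_u\in\{1,m\}$ that is not a child token of $u$. Give the $i$-th listed document weight $w=K+1-i$, and every other document weight $w=1/2$.

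**Choosing $\eta$.** Let $u$ be a relevant node of depth $L-1$, with set of child tokens $A$. Choose a polynomial $g$ of degree less than $|A|$ with $g(a)=\ln w(ua)$ for $a\in A$. Let $\psi(v)=\pm\prod_{a\in A}(v-a)$, with the sign chosen so that $\psi(v_u)>0$. The logits $g+\tau\psi$ have degree at most $n$, and give $a\in A$ the conditional probability

$$\frac{w(ua)}{Z_u(\tau)},\qquad Z_u(\tau)=\sum_{v\in\mathcal V}e^{g(v)+\tau\psi(v)}.$$

The function $Z_u$ is continuous and tends to infinity with $\tau$, so it takes every value in $[Z_u(0),\infty)$. Put $\eta=m^{-L}/\max_uZ_u(0)$, with the maximum over these nodes.

**The other internal nodes.** We distinguish three cases.

- At a crowded node, use zero logits. Each child has conditional probability $1/m$.
- At a relevant, uncrowded node of depth below $L-1$, let $J$ be the tokens of its relevant children. Use $-\tau\prod_{j\in J}(v-j)^2$, which has degree at most $2s\le n$. The tokens in $J$ maximize the logit, so each has conditional probability at least $1/m$. For large $\tau$, every other token has conditional probability below $\eta$.
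- At an irrelevant node $u$, use $\pm\tau v$, with the sign that favors $v_u$. For large $\tau$, every child has conditional probability below $\eta$.

This proves statement 2, and shows that every relevant node has probability at least $m^{-L}$.

**The last token.** At each relevant node $u$ of depth $L-1$, we have $P(u\mid q)/\eta\ge Z_u(0)$. Choose $\tau$ with $Z_u(\tau)=P(u\mid q)/\eta$. Every child $d$ of $u$ then has probability exactly $\eta w(d)$. Documents with an irrelevant parent have probability below $\eta$. This proves statement 1. ∎

**Consequences for decoding.** Call a node **high** if its probability is at least $\eta$. Ancestors of high nodes are high. Hence, while a listed document remains untaken, best-first search has a high node available. It therefore takes only high nodes, and returns the target list. Similarly, if each depth has at most $B$ high nodes, induction on depth shows that a beam of width $B$ retains all of them.

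### A.3 Proof of Corollary 3.7

**Lemma A.2 (Few Sibling Leaves).** *If $n<2K$ and an ARR solves the top-$K$ task, then each node has at most $n+1$ leaf children.*

*Proof.* Suppose there are $n+2$ sibling leaves. By Radon's theorem, they split into nonempty sets $A,A'$ whose token embeddings have intersecting convex hulls. We may assume $|A|\le s+1\le K$. For every hidden vector, the smallest logit in $A$ is at most the largest logit in $A'$.

Take a list that begins with $A$. The common parent must be expanded, so $A'$ is revealed too. If ties go against $A$, some member of $A'$ precedes some member of $A$, and the output is wrong. ∎

For $K=k$, the lemma gives $n\ge a-1$ when $n<2k$, and this inequality is trivial otherwise. For sufficiency, number the tokens so that two which are never siblings become $1$ and $m$, and apply Proposition 3.6. ∎

### A.4 Proof of Theorem 3.8

**One pass.** Use the single-token docIDs $1,\dots,k$, with $E_v=(v,\dots,v^n)$. If $n\ge k-1$, interpolation gives arbitrary logits. If $n\ge2K$ and the list is $(d_1,\dots,d_K)$, use $g(v)-\tau\prod_i(v-d_i)^2$, where $\deg g<K$, $g(d_i)=-i$ and $\tau$ is large.

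Conversely, if one pass suffices, then every document is a child of the root. Lemma A.2 gives $n\ge2K$ or $k\le n+1$. From now on assume $n<\min\{2K,k-1\}$.

**Upper bounds.** We specify tries by their degrees, keep any $k$ leaves, and leave one extreme token spare so that Proposition 3.6 applies.

A root with $\lceil k/n\rceil$ children, each having $n$ leaves, gives $T^*\le1+\lceil k/n\rceil\le3k/n$.

For the other bound, let $b\ge2$ and $h=\lceil\lambda/\ln b\rceil$. Give the root degree $K$, the next $h$ levels degree $b$, and the last internal level degree $1$. This trie has $Kb^h\ge k$ leaves.

For $n=1$, take $b=2$. Each depth from $2$ to $h+1$ has at most $2K$ high nodes, because their parents are relevant. Hence $T^*\le1+K+2Kh\le7K\lambda$.

For $n\ge2$, take $b=\lceil\sqrt{n\lambda}\rceil$. In the subtree spanned by the list, the numbers of children minus one sum to $K-1$ over the internal nodes. So there are at most $K/s\le3K/n$ crowded nodes. We also have

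$$h\le1+\frac{2\lambda}{\ln(n\lambda)},\qquad \frac bn\le\frac{2\lambda}{\sqrt{n\lambda}}\le\frac{2\lambda}{\ln(n\lambda)}.$$

Count the root, its children, the deeper relevant nodes, and the children of crowded nodes other than the root. This gives

$$T^*\le1+K+Kh+\frac{3Kb}n\le3K+\frac{8K\lambda}{\ln(n\lambda)}.$$

**Preparation for the lower bounds.** Fix an ARR and a monotone decoder that solve the task in at most $T$ passes. Any $K$ documents have at most $T$ proper ancestors in total, since all of these must be expanded. By Lemma A.2, the documents have at least $k/(n+1)$ distinct parents. A list with as many distinct parents as possible shows that

$$T\ge\min\{K,\;k/(n+1)\}.\tag{3}$$

**Lemma A.3 (Forced Expansions).** *Let $r>s$, and let $u_1,\dots,u_j$ be internal nodes with $jr\le K$. For some query and tie-breaking order, the decoder expands at least a $\gamma_r$ fraction of the internal children of every $u_i$.*

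*Proof.* For each $u_i$ with internal children, apply Proposition 3.4 to their token embeddings. Choose a document below each anchor, and extend these at most $K$ documents to a list. Every anchor must be expanded. Break ties against the anchors.

An internal child of $u_i$ whose logit is at least the smallest anchor logit at $u_i$ is either an anchor or precedes one. It is therefore expanded. These children are exactly those in a closed halfspace containing the anchors, or all internal children if the hidden vector is zero. ∎

**Lemma A.4 (Counting Subtrees).** *Put $x=1+T/K$, and let $w\ge1$. Suppose that the proper ancestors of any $K$ documents have at most $w(T+K)$ children in total. Then $\lambda\le x\ln(e^2w)$.*

*Proof.* Given a $K$-set, visit its proper ancestors in breadth-first order. For each of their children, write a bit saying whether it belongs to the subtree spanned by the set. Pad with zeros to length $W=\lfloor w(T+K)\rfloor$. The string determines the set and has at most $T+K$ ones. Hence

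$$\left(\frac kK\right)^K\le\binom kK\le\sum_{i\le T+K}\binom Wi\le(ew)^{T+K}.$$

Thus $\lambda\le1+x\ln(ew)\le x\ln(e^2w)$. ∎

**Lower bound for $n\ge2$.** Take $r=s+1\le\min\{n,K\}$ and $j=\lfloor K/r\rfloor\ge K/(2r)$. By Lemma A.3, any set of at most $j$ nodes has at most $T/\gamma_r=150r^2T$ internal children in total.

The proper ancestors of a $K$-set can be split into at most $\lceil T/j\rceil\le2rx$ such sets. Adding the leaf children, bounded by Lemma A.2, these ancestors have at most

$$300r^3xT+(n+1)T\le302n^3x(T+K)$$

children. Lemma A.4 gives $\lambda\le x\ln(2^{12}n^3x)$. If $x\le\lambda$, the logarithm is at most $15\ln(n\lambda)$, and so

$$x\ge\frac{\lambda}{15\ln(n\lambda)}.\tag{4}$$

If $x>\lambda$, then (4) holds trivially.

By (3), either $T\ge k/(2n)$, in which case we are done, or $T\ge K$. In the second case $x\le2T/K$, and (4) yields

$$K+\frac{K\lambda}{\ln(n\lambda)}\le T+30T=31T.$$

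**Lower bound for $n=1$.** For an internal child $v$ of a node $u$, count the internal children of $u$ whose embedding is at least that of $v$, and those whose embedding is at most that of $v$. Let $D(v)$ be the smaller count. For every $c$, at most $2c$ children satisfy $D(v)\le c$. Order the children of each node with the leaves first, followed by the internal children in increasing order of $D$.

Given a $K$-set, run the decoder on a list with that set of documents, breaking ties against its ancestors. Let $c_u$ be the number of expanded children of $u$, so that $\sum_uc_u\le T$. If $v$ is a relevant child of $u$, every internal sibling at least as probable as $v$ is expanded. Since the logits are linear in a scalar embedding, this gives $c_u\ge D(v)$. By Lemma A.2 there are at most two leaf children. So all children of $u$ in the spanned subtree occur among its first $2+2c_u$ children.

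Encode the set as in Lemma A.4, but end each node's bits at the last one and append a separator. The length is at most $3T+2\sum_uc_u\le5T$. After padding with separators, we obtain $\binom kK\le3^{5T}$, and hence $K\ln(k/K)\le6T$. By (3), $K\le2T$. Therefore $K\lambda\le8T$. ∎

### A.5 Proof of Corollary 3.9

Condition (1) implies $|\mathcal V|\le n+1$. Lemma A.4 with $w=n+1$ gives $\lambda\le4x\ln(n+1)$. By (3), either $T\ge k/(2n)$, or $T\ge K$ and $x\le2T/K$. In the second case $K+K\lambda/\ln(n+1)\le9T$. This proves the lower bound.

For the upper bound, take $n+1$ tokens with $E_v=(v,\dots,v^n)$, which satisfy (1). Let $L=\lceil\log_{n+1}k\rceil$, and use the first $k$ strings of length $L$ in lexicographic order. Interpolation and the chain rule realize every positive distribution on $\mathcal V^L$, as in Corollary 3.1 of Rozonoyer et al. (2026).

Give the listed documents strictly decreasing probabilities, and give all other strings a total mass below the smallest of these. Best-first search then expands only relevant nodes. For $1\le i<L$, depth $L-i$ has $\lceil k/(n+1)^i\rceil\le2k/(n+1)^i$ nodes. The number of passes is therefore at most

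$$1+\sum_{i\ge1}\min\left\{K,\frac{2k}{(n+1)^i}\right\}.$$

This is at most $1+2k/n$. Splitting the sum at $i=\lceil\lambda/\ln(n+1)\rceil$ shows that it is also at most $3K+K\lambda/\ln(n+1)$. ∎

### A.6 Proof of Theorem 3.10

**Upper bound.** Give the root degree $\lceil K\rho/n\rceil$, the nodes of depths $1,\dots,L-2$ degree $\lceil\rho\rceil$, and the nodes of depth $L-1$ degree $n$. There are at least $K\rho^{L-1}=k$ leaves. Keep $k$ of them, and apply Proposition 3.6 with a spare token.

Depth $1$ has at most $1+K\rho/n$ nodes, and depth $L$ has $K$ high nodes. Each depth has at most $K$ relevant nodes, and hence at most $K/(s+1)\le2K/n$ crowded nodes. Every remaining depth therefore has at most

$$K+\frac{2K}n\lceil\rho\rceil\le K+\frac{4K\rho}n$$

high nodes. A beam of width $\lfloor K+4K\rho/n\rfloor$ retains them all.

**Lower bound.** Suppose that width $B\ge K$ succeeds. Take $r=\min\{n,K\}>s$ and $j=\lfloor K/r\rfloor\ge K/(2n)$. The quantity $1-s/r$ is at least $1/2$ if $r=n$, and at least $\delta$ if $r=K$. Thus $\gamma_r\ge\delta^2/600$. Put $W=B/\gamma_r\ge j$, and let $N_t$ be the number of nodes of depth $t$.

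Fix $t\le L-2$. The $\min\{j,N_t\}$ nodes of largest degree at depth $t$ have at least $N_{t+1}\min\{1,j/N_t\}$ children, all internal. By Lemma A.3, some query puts at least a $\gamma_r$ fraction of these children in one beam. Hence

$$N_{t+1}\le W\max\{1,N_t/j\}.$$

Starting from $N_0=1$, induction gives $N_t\le W(W/j)^{t-1}$ for $1\le t\le L-1$. By Lemma A.2,

$$k\le(n+1)N_{L-1}\le2nW\left(\frac{2nW}K\right)^{L-2}=K\left(\frac{2nW}K\right)^{L-1}.$$

So $W\ge K\rho/(2n)$, and $B=\gamma_rW\ge\delta^2K\rho/(1200n)$. ∎
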